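\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\kl}{kl}
\newcommand{\Sym}{\mathbf{S}(n)}
\newcommand{\Sp}{\mathbf{S}_+(n)}
\newcommand{\M}{\mathcal{M}}

\title{Sharp global comparison of natural projection and maximum likelihood in geodesic covariance families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
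A covariance matrix is often estimated by projecting a sample covariance onto a model family, and the outcome depends on the loss being minimized. For families consisting of one geodesic, Musolas, Smith, and Marzouk showed that minimizing the geodesic distance (``natural projection'') and maximizing the Gaussian likelihood agree up to second order as the distance $\epsilon$ from the sample covariance to the family tends to zero. We determine the exact worst-case distance between the two estimates for every $\epsilon$, over all closed geodesically convex families. It is an explicit function $\Psi(\epsilon)$, the same in every dimension $n\ge2$, which equals $\epsilon^2/(2\sqrt2)+O(\epsilon^4)$ near zero and $e^{\epsilon-1}+O(1)$ at infinity. The same function governs the I-projection, and the sharp second-order constant persists for curved multi-parameter families. We also classify the geodesics on which the natural projection always lies between the other two estimates. Finally, we show that maximum likelihood in a correctly specified convex family cannot enlarge a sampling error of size at most $\sqrt2$, and that this threshold is optimal.
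\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating a covariance matrix within a model amounts to choosing the member of a family that best represents a sample covariance $C$. Gaussian maximum likelihood makes this choice by minimizing a Kullback--Leibler (KL) divergence, an operation known as reverse I-projection. Exchanging the arguments of the divergence gives the I-projection \cite{csiszar}. Musolas, Smith, and Marzouk \cite{msm} proposed natural projection, which minimizes the affine-invariant Riemannian distance instead. Their main comparison result \cite[Theorem 4.2]{msm} fixes a geodesic and moves $C$ a distance $\epsilon$ away from it in a fixed normal direction. It states that the differences between the estimates vanish at $\epsilon=0$ together with their first derivatives; the second derivatives are given in \cite[Theorem 4.3]{msm}. These results are infinitesimal, so they do not bound the disagreement for any given $C$ outside the family. They are also restricted to families with one parameter.

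Here we solve the corresponding global problem. For every closed geodesically convex family, of any dimension, and every $C$ at distance $\epsilon$ from it, both KL estimates lie within distance $\Psi(\epsilon)$ of the natural projection, where $\Psi$ is defined in \eqref{eq:Psi}. For each $\epsilon$ and each matrix size $n\ge2$, this bound is attained by a single geodesic. It is therefore optimal even in the original one-parameter setting.

Both kinds of projection have a substantial literature. Best approximation in the natural metric is studied in \cite{lim,bhatiajain}, and \cite{tumpach} describes the projection onto totally geodesic submanifolds, noting that the nearest diagonal matrix to $C$ is generally not the diagonal part of $C$. Geodesic convexity of the likelihood is exploited in \cite{wiesel} and yields sample complexity bounds for Kronecker models in \cite{franks}. Other work relates the values of log-determinant losses to the natural metric, locally \cite{ning} or globally \cite{sra}. For the family of multiples of the identity, the three estimates are the arithmetic, geometric, and harmonic means of the eigenvalues of $C$; sharp variance bounds for the difference of the first two appear in \cite{aldaz,pinelis}. For general geodesic families, we know of no comparison of the minimizers themselves that goes beyond \cite{msm}.

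Our argument does not expand the optimality equations. It measures, at the maximum likelihood estimate, the angle between the gradients of the two losses. Nonpositive curvature bounds the distance between the estimates in terms of this angle, and a merging argument shows that the angle is largest when only two eigenvalues are involved. The remaining planar problem can be solved by convex duality. We use several classical ingredients: the exponential metric increasing property \cite{bhatia}, the Gibbs variational formula, and the study of the angle between a vector and its image under a positive operator, which goes back to Kantorovich's inequality \cite{gustafson}.

Our contributions are thus: (1) the exact worst-case distance between natural projection and each KL projection (Theorem~\ref{thm:main}); (2) a necessary and sufficient condition on a geodesic for the natural projection always to lie between the two (Theorem~\ref{thm:order}); (3) second-order equivalence, with the optimal constant, for curved multi-parameter families (Theorem~\ref{thm:curved}); and (4) the exact amount by which the KL projections can amplify an error in $C$ (Theorem~\ref{thm:noise}).

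Section~\ref{sec:tools} collects the geometric background and states the estimation problems. Section~\ref{sec:properties} derives the angle bound. Section~\ref{sec:global} contains the main comparison, and Section~\ref{sec:curved} extends it to curved families. Section~\ref{sec:case} applies it to regularization, and Section~\ref{sec:conclusions} concludes.

\section{Tools for comparing projections onto a covariance family}\label{sec:tools}

Section~\ref{sec:geometry} lists the facts we need about the natural metric. Section~\ref{sec:families} specifies the families under study, and Section~\ref{sec:problems} defines the three estimates.

\subsection{The natural metric}\label{sec:geometry}
Write $\Sym$ for the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\tr(XY)$ and Frobenius norm $\|\cdot\|$. For vectors, the same symbols denote the Euclidean inner product and norm. For $A,B$ in the positive-definite cone $\Sp$, set
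\[
L_A(B)=\log\bigl(A^{-\frac12}BA^{-\frac12}\bigr),\qquad
d(A,B)=\|L_A(B)\|,\qquad
\varphi_{A\to B}(t)=A^{\frac12}e^{tL_A(B)}A^{\frac12}.
\]
Then $d$ is the natural distance, which is invariant under congruence, and $\varphi_{A\to B}$ is the geodesic through $A$ and $B$, traversed at speed $d(A,B)$. We use two standard results \cite[Sections 6.1 and 6.3]{bhatia}. The first is the exponential metric increasing property: for all $A,B,C\in\Sp$,
\begin{equation}\label{eq:emi}
d(B,C)\ge\|L_A(B)-L_A(C)\|.
\end{equation}
The second is the first variation of the squared distance: as $V\to0$ in $\Sym$,
\begin{equation}\label{eq:vard}
\tfrac12d\bigl(A^{\frac12}e^VA^{\frac12},C\bigr)^2=\tfrac12d(A,C)^2-\langle L_A(C),V\rangle+o(\|V\|).
\end{equation}

\subsection{Convex covariance families}\label{sec:families}

\begin{definition}[\textbf{Convex family}]
A \emph{family} is a nonempty closed subset $\M$ of $\Sp$. It is \emph{convex} if $\varphi_{A\to B}(t)\in\M$ whenever $A,B\in\M$ and $0\le t\le1$.
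\end{definition}

The one-parameter families $\{\varphi_{A_1\to A_2}(t):t\in\mathbb R\}$ of \cite{msm}, with anchors $A_1\ne A_2$, are convex. So are the block-diagonal matrices with a given block structure, the Kronecker products with given factor sizes, and the order intervals $\{A:A_1\preceq A\preceq A_2\}$.

\subsection{Covariance estimation in a family}\label{sec:problems}
Fix a family $\M$ and a matrix $C\in\Sp$. With $\omega(x)=e^x-1-x$, the two KL losses are
\begin{align*}
\hat F(A)&=2D_{KL}\bigl(N(0,C)\,\|\,N(0,A)\bigr)=\tr\omega\bigl(L_A(C)\bigr),\\
\check F(A)&=2D_{KL}\bigl(N(0,A)\,\|\,N(0,C)\bigr)=\tr\omega\bigl(-L_A(C)\bigr).
\end{align*}

\begin{problem}[\textbf{Reverse I-projection}]\label{prob:rev}
Find $\hat A\in\argmin_{A\in\M}\hat F(A)$.
\end{problem}
\begin{problem}[\textbf{I-projection}]\label{prob:i}
Find $\check A\in\argmin_{A\in\M}\check F(A)$.
\end{problem}
\begin{problem}[\textbf{Natural projection}]\label{prob:nat}
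Find $A^*\in\argmin_{A\in\M}d(A,C)$.
\end{problem}

If $C=\frac1q\sum_{i=1}^qy_iy_i^\top$, then $\hat A$ is the maximum likelihood estimate for centered Gaussian observations $y_i$. Throughout, $\epsilon=d(A^*,C)$ is the distance from $C$ to the family. In a one-parameter family, $\hat t$, $\check t$, and $t^*$ are the parameters of the three estimates.

\begin{remark}[\textbf{Inversion}]\label{rem:inv}
We have $L_{A^{-1}}(B^{-1})=-L_A(B)$. Inverting $C$ and all members of $\M$ therefore preserves distances and convexity, and it exchanges Problems~\ref{prob:rev} and~\ref{prob:i}. Worst-case statements about $\check A$ thus follow from those about $\hat A$.
\end{remark}

\section{Properties of the projections, convex case}\label{sec:properties}

The purpose of this section is to bound the distance between two estimates by a quantity that depends on the spectrum of a single matrix (Proposition~\ref{prop:angle}). We begin with the standard optimality conditions, whose one-parameter versions are in \cite[Section 3]{msm}.

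\begin{lemma}[\textbf{Optimality conditions}]\label{lem:opt}
Problems~\ref{prob:rev}--\ref{prob:nat} have solutions for every family. If $\M$ is convex, the solutions are unique, and every $A\in\M$ satisfies
\begin{gather}
d(A,C)^2\ge\epsilon^2+d(A,A^*)^2,\label{eq:pyth}\\
\langle e^U-I,L_{\hat A}(A)\rangle\le0,\qquad\text{where }U=L_{\hat A}(C).\label{eq:vi}
\end{gather}
\end{lemma}
\begin{proof}
Each loss is continuous and tends to infinity when an eigenvalue of $C^{-1}A$ tends to $0$ or $\infty$. This gives existence. For any $B\in\Sp$, with $W=L_B(C)$,
\begin{equation}\label{eq:varF}
\hat F\bigl(B^{\frac12}e^VB^{\frac12}\bigr)=\tr(e^{-V}e^W)+\tr V-\tr W-n
=\hat F(B)-\langle e^W-I,V\rangle+o(\|V\|).
\end{equation}
Replacing $V\neq0$ by $tV$, the second derivative in $t$ is $\tr(V^2e^{-tV}e^W)>0$. Thus $\hat F$, and by inversion $\check F$, is strictly convex along geodesics. If $\M$ is convex, $\hat A$ and $\check A$ are therefore unique, and differentiating along the segment from $\hat A$ to $A$ gives \eqref{eq:vi}. In the same way, \eqref{eq:vard} gives $\langle L_{A^*}(C),L_{A^*}(A)\rangle\le0$. Together with \eqref{eq:emi} at the base point $A^*$, this yields \eqref{eq:pyth}, which implies that $A^*$ is unique.
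\end{proof}

By \eqref{eq:vard} and \eqref{eq:varF}, the directions of steepest descent of the two losses at $\hat A$ are $U$ and $e^U-I$.

\begin{definition}[\textbf{Gradient angle}]
For nonzero $U\in\Sym$, let $\theta(U)$ be the angle between $U$ and $e^U-I$. Since $x(e^x-1)>0$ for $x\ne0$, it lies in $[0,\pi/2)$.
\end{definition}

\begin{proposition}[\textbf{Angle bound}]\label{prop:angle}
Let $\M$ be convex and $\epsilon>0$. Put $U=L_{\hat A}(C)$ and $R=\|U\|=d(\hat A,C)$. Then
\[
R\cos\theta(U)\le\epsilon\qquad\text{and}\qquad d(A^*,\hat A)\le R\sin\theta(U).
\]
\end{proposition}
\begin{proof}
Let $G=e^U-I$ and $V=L_{\hat A}(A^*)$. By \eqref{eq:emi}, the Cauchy--Schwarz inequality, and \eqref{eq:vi},
\[
\epsilon\ge\|U-V\|\ge\frac{\langle U-V,G\rangle}{\|G\|}\ge\frac{\langle U,G\rangle}{\|G\|}=R\cos\theta(U).
\]
Now \eqref{eq:pyth} with $A=\hat A$ gives $d(A^*,\hat A)^2\le R^2-\epsilon^2\le R^2\sin^2\theta(U)$.
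\end{proof}

\section{Global analysis and comparison of the projections}\label{sec:global}

We first find the largest possible distance between the estimates, and then examine their order along a geodesic. Supporting results (Lemmas~\ref{lem:root}--\ref{lem:same}) and the proof of Proposition~\ref{prop:size} are in Appendix~\ref{sec:technical}.

\subsection{The exact worst case}
For $0<\alpha<1$ and $0\le\beta\le1$, let
\[
\ell(\beta)=\sqrt{\beta^2+(1-\beta)^2},\qquad
\kl(\beta,\alpha)=\beta\log\frac\beta\alpha+(1-\beta)\log\frac{1-\beta}{1-\alpha},
\]
with $0\log0=0$. For $\epsilon\ge0$, define
\begin{equation}\label{eq:Psi}
\psi_\alpha(\epsilon)=\max_{0\le\beta\le1}\frac{(\beta-\alpha)\epsilon-\ell(\alpha)\kl(\beta,\alpha)}{\alpha\beta+(1-\alpha)(1-\beta)},
\qquad
\Psi(\epsilon)=\max_{0<\alpha<1}\psi_\alpha(\epsilon).
\end{equation}
To interpret these functions, introduce an orthonormal basis of $\mathbb R^2$ and a function on $\mathbb R^2$:
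\[
\xi_\alpha=\frac{(1-\alpha,\,-\alpha)}{\ell(\alpha)},\qquad
\nu_\alpha=\frac{(\alpha,\,1-\alpha)}{\ell(\alpha)},\qquad
\Lambda_\alpha(u)=\log\bigl(\alpha e^{u_1}+(1-\alpha)e^{u_2}\bigr).
\]
Lemma~\ref{lem:root} shows that the maximum over $\alpha$ exists, that $\psi_\alpha$ is nonnegative and nondecreasing, and that for real $r$,
\begin{equation}\label{eq:root}
\Lambda_\alpha(\epsilon\xi_\alpha-r\nu_\alpha)=0\quad\Longleftrightarrow\quad r=\psi_\alpha(\epsilon).
\end{equation}
Thus $\psi_\alpha(\epsilon)$ measures how far the plane curve $\Lambda_\alpha=0$ has left its tangent line at the origin after a tangential distance $\epsilon$. The next lemma shows that these curves control the gradient angle in all dimensions.

\begin{lemma}[\textbf{Reduction to two eigenvalues}]\label{lem:two}
Let $U\in\Sym$ have norm $R>0$ and $\theta(U)>0$. There exist $\alpha\in(0,1)$ and $\theta'\in[\theta(U),\pi/2)$ such that
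\[
R\sin\theta'=\psi_\alpha(R\cos\theta').
\]
\end{lemma}
\begin{proof}
The function $m(x)=\int_0^1e^{sx}\,ds$ is positive and increasing, and $e^x-1=x\,m(x)$. Let $u_i$ be the eigenvalues of $U$, and put $m_i=m(u_i)$ and $w_i=u_i^2/R^2$. Then
\begin{equation}\label{eq:cos}
\cos\theta(U)=\frac{\sum_iw_im_i}{(\sum_iw_im_i^2)^{1/2}}.
\end{equation}
We split the eigenvalues at a threshold and merge each group into one. Set
\[
\tau=\frac{\sum_iw_im_i^2}{\sum_iw_im_i},\qquad J=\{i:m_i\ge\tau\},\qquad
a=\Bigl(\sum_{i\in J}u_i^2\Bigr)^{\frac12},\qquad b=\Bigl(\sum_{i\notin J}u_i^2\Bigr)^{\frac12}.
\]
Let $m_i'=m(a)$ for $i\in J$ and $m_i'=m(-b)$ for $i\notin J$. We have $u_i\le a$ in the first case and $u_i\ge-b$ in the second, so $(m_i-\tau)(m_i'-m_i)\ge0$ for every $i$. Multiply by $w_i$, sum, and use $\sum_iw_i(m_i-\tau)m_i=0$. With the Cauchy--Schwarz inequality, this gives
\[
\tau\sum_iw_im_i'\le\sum_iw_im_im_i'\le\Bigl(\sum_iw_im_i^2\Bigr)^{\frac12}\Bigl(\sum_iw_i(m_i')^2\Bigr)^{\frac12}.
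\]
The vector $v=(a,-b)$ has norm $R$. Let $\theta'=\theta(\diag v)$. Formula \eqref{eq:cos}, applied to $\diag v$, now yields
\[
\cos\theta'=\frac{\sum_iw_im_i'}{(\sum_iw_i(m_i')^2)^{1/2}}\le\frac{(\sum_iw_im_i^2)^{1/2}}{\tau}=\cos\theta(U).
\]
Hence $\theta'\ge\theta(U)>0$. In particular $a,b>0$, since otherwise $\theta'$ would vanish.

Choose $\alpha\in(0,1)$ with $\alpha(e^a-1)=(1-\alpha)(1-e^{-b})$. Then $\Lambda_\alpha(v)=0$, and $(e^a-1,e^{-b}-1)$ is a positive multiple of $\xi_\alpha$. The latter fact means that $v=(R\cos\theta')\xi_\alpha-r\nu_\alpha$ with $|r|=R\sin\theta'$. By \eqref{eq:root}, $r=\psi_\alpha(R\cos\theta')\ge0$.
\end{proof}

\begin{theorem}[\textbf{Exact distance between natural projection and the KL projections}]\label{thm:main}
Let $\M\subset\Sp$ be a convex family, let $C\in\Sp$ lie at distance $\epsilon$ from $\M$, and let $B$ be either $\hat A$ or $\check A$. Then
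\begin{equation}\label{eq:main}
d(A^*,B)\le\Psi(\epsilon)\qquad\text{and}\qquad d(B,C)^2\le\epsilon^2+\Psi(\epsilon)^2.
\end{equation}
For every $n\ge2$, every $\epsilon\ge0$, and either choice of $B$, there are a one-parameter family and a matrix $C$ at distance $\epsilon$ from it for which both inequalities are equalities.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:inv}, we may take $B=\hat A$. If $\epsilon=0$, both estimates equal $C$. Otherwise, use the notation of Proposition~\ref{prop:angle}. If $\theta(U)=0$, that proposition gives $\hat A=A^*$. If $\theta(U)>0$, take $\alpha$ and $\theta'$ from Lemma~\ref{lem:two}. Then $R\cos\theta'\le R\cos\theta(U)\le\epsilon$, and the monotonicity of $\psi_\alpha$ gives
\[
d(A^*,\hat A)\le R\sin\theta(U)\le R\sin\theta'=\psi_\alpha(R\cos\theta')\le\psi_\alpha(\epsilon)\le\Psi(\epsilon).
\]
Moreover, $R^2=(R\cos\theta')^2+(R\sin\theta')^2\le\epsilon^2+\Psi(\epsilon)^2$.

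For the equality case, write $D(u)=\diag(e^{u_1},e^{u_2},1,\dots,1)$ for $u\in\mathbb R^2$, and take
\begin{equation}\label{eq:extremal}
A_1=I,\qquad A_2=D(\nu_\alpha),\qquad C=D(\epsilon\xi_\alpha).
\end{equation}
The family is $\{D(t\nu_\alpha):t\in\mathbb R\}$, and $d(D(t\nu_\alpha),C)^2=\epsilon^2+t^2$. Thus $t^*=0$, and $C$ is at distance $\epsilon$ from the family. By \eqref{eq:varF},
\[
\frac{d}{dt}\hat F\bigl(D(t\nu_\alpha)\bigr)=\frac{1-\exp\Lambda_\alpha(\epsilon\xi_\alpha-t\nu_\alpha)}{\ell(\alpha)},
\]
so \eqref{eq:root} gives $\hat t=\psi_\alpha(\epsilon)$. Hence $d(A^*,\hat A)=\psi_\alpha(\epsilon)$ and $d(\hat A,C)^2=\epsilon^2+\psi_\alpha(\epsilon)^2$. It remains to choose a maximizing $\alpha$.
\end{proof}

For a one-parameter family, the theorem says that $|\hat t-t^*|$ and $|\check t-t^*|$ never exceed $\Psi(\epsilon)/d(A_1,A_2)$. The following estimates describe the size of this bound.

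\begin{proposition}[\textbf{Growth of the worst case}]\label{prop:size}
We have
\begin{align}
\sqrt2\log\cosh(\epsilon/\sqrt2)&\le\Psi(\epsilon)\le\sqrt2-\sqrt{2-\epsilon^2},&&0\le\epsilon\le\sqrt2,\label{eq:small}\\
e^{\epsilon-1}-1-e^{-1}&\le\Psi(\epsilon)\le e^{\epsilon-1}+e^{-1},&&\epsilon\ge0.\label{eq:large}
\end{align}
In particular, $\Psi(\epsilon)=\epsilon^2/(2\sqrt2)+O(\epsilon^4)$ as $\epsilon\to0$, and $\Psi(\epsilon)=e^{\epsilon-1}+O(1)$ as $\epsilon\to\infty$.
\end{proposition}

For example, $0.086<\Psi(1/2)<0.092$, whereas $53<\Psi(5)<55$. We also obtain a uniform counterpart of \cite[Theorem 4.3]{msm}.

\begin{corollary}[\textbf{Distance between the two KL projections}]\label{cor:two}
In every convex family, $d(\hat A,\check A)\le2\Psi(\epsilon)$. For $n\ge2$, the supremum of $d(\hat A,\check A)$ over all convex families and all $C$ at distance $\epsilon$ is $\epsilon^2/\sqrt2+O(\epsilon^4)$ as $\epsilon\to0$, uniformly in $n$.
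\end{corollary}
\begin{proof}
The upper bound is the triangle inequality. In \eqref{eq:extremal} with $\alpha=1/2$, inverting $C$ only exchanges its first two diagonal entries. Hence $\check t=-\hat t=-\psi_{1/2}(\epsilon)$, and $\psi_{1/2}(\epsilon)=\sqrt2\log\cosh(\epsilon/\sqrt2)$ by Lemma~\ref{lem:root}. Now use \eqref{eq:small}.
\end{proof}

The next bounds can be evaluated without solving Problem~\ref{prob:nat}. The second is useful in high dimension, where the residual may have many small eigenvalues.

\begin{corollary}[\textbf{A posteriori bounds}]\label{cor:post}
Let $\M$ be convex and let $B$ be $\hat A$ or $\check A$. Let $R$ and $\delta$ be the Frobenius and operator norms of $L_B(C)$. Then
\[
d(A^*,B)\le\min\Bigl\{\frac{R^2}{2\sqrt2},\ R\tanh\frac\delta2\Bigr\}.
\]
\end{corollary}
\begin{proof}
We may assume $B=\hat A$ and $\epsilon>0$. Lemmas~\ref{lem:two} and~\ref{lem:disc} show that every nonzero $U\in\Sym$ satisfies
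\begin{equation}\label{eq:sin}
\sin\theta(U)\le\frac{\|U\|}{2\sqrt2}.
\end{equation}
For the second bound we use Kantorovich's argument. With $U=L_{\hat A}(C)$, the numbers $m_i$ in \eqref{eq:cos} lie between $m_-=m(-\delta)$ and $m_+=m(\delta)=e^\delta m_-$. Therefore
\[
(m_-+m_+)\sum_iw_im_i\ge\sum_iw_im_i^2+m_-m_+\ge2\Bigl(m_-m_+\sum_iw_im_i^2\Bigr)^{\frac12}.
\]
This says that $\cos\theta(U)\ge1/\cosh(\delta/2)$, that is, $\sin\theta(U)\le\tanh(\delta/2)$. Apply Proposition~\ref{prop:angle}.
\end{proof}

\subsection{The order of the three estimates}
It is observed in \cite[Section 4]{msm}, on the basis of the second-order terms, that $t^*$ typically lies between $\hat t$ and $\check t$. We can say exactly when this is guaranteed.

\begin{theorem}[\textbf{Natural projection as a middle point}]\label{thm:order}
For the one-parameter family with anchors $A_1\ne A_2$, the parameter $t^*$ belongs to the closed interval with endpoints $\hat t$ and $\check t$ for every $C\in\Sp$ if and only if at least one of the following holds:
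\begin{enumerate}
\item[(a)] $A_2-A_1$ is positive or negative semidefinite;
\item[(b)] $n=2$;
\item[(c)] $n=3$ and $\det A_1=\det A_2$.
\end{enumerate}
Otherwise, every neighborhood of every member of the family contains a matrix $C$ for which $\hat t$ and $\check t$ lie strictly on the same side of $t^*$.
\end{theorem}
\begin{proof}
Let $H=L_{A_1}(A_2)$. Condition (a) says that $H$ is semidefinite, and $\det A_1=\det A_2$ says that $\tr H=0$. The losses are invariant under congruence, and congruence by $e^{-t_0H/2}A_1^{-1/2}$ sends $\varphi_{A_1\to A_2}(t_0+t)$ to $e^{tH}$. We may therefore work with the family $\{e^{tH}\}$ and assume $t^*=0$. By \eqref{eq:vard} and \eqref{eq:emi}, the matrices with $t^*=0$ are exactly those of the form $C=e^X$ with $\langle X,H\rangle=0$. Put
\begin{equation}\label{eq:S}
S_\pm=\langle e^{\pm X}-I,H\rangle=\langle\omega(\pm X),H\rangle.
\end{equation}
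By \eqref{eq:varF} and inversion, the derivatives of $\hat F(e^{tH})$ and $\check F(e^{tH})$ at zero are $-S_+$ and $S_-$. By strict convexity, $\hat t$ has the sign of $S_+$ and $\check t$ has the sign of $-S_-$. Thus $t^*$ lies between them if and only if $S_+S_-\ge0$.

In case (a), this holds because $\omega(\pm X)\succeq0$. For (b) and (c), let $x_i$ be the eigenvalues of $X$, and let $h_i$ be the diagonal entries of $H$ in a corresponding orthonormal eigenbasis. The signed measure
\[
\mu=\sum_{i=1}^nh_i\delta_{x_i}-(\tr H)\delta_0
\]
annihilates affine functions, and $S_\pm=\int e^{\pm x}\,d\mu(x)$. In both cases $\mu$ has at most three atoms, so it is either zero or a multiple of a second divided difference. Second divided differences of $e^x$ and $e^{-x}$ are positive, and hence $S_+S_-\ge0$.

If (a)--(c) all fail, Lemma~\ref{lem:same} provides arbitrarily small $X\perp H$ with $S_+S_-<0$. Since $t_0$ was arbitrary, the last assertion follows.
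\end{proof}

For a concrete failure, take $A_1=I$, $A_2=\diag(4,4,\frac12)$, and $C=\diag(4,\frac34,9)$. Then $t^*=0$, $S_+=-\frac52\log2$, and $S_-=\frac1{18}\log2$, so $\hat t$ and $\check t$ are both negative.

\section{Generalization to curved $p$-parameter families}\label{sec:curved}

The $p$-parameter families of \cite[Section 5]{msm} are built by iterated geodesic interpolation and need not be convex. To treat them, we adapt Federer's tangent cone criterion for sets of positive reach \cite{federer}.

\begin{definition}[\textbf{$\kappa$-curved family}]
For $A\in\M$, let $T_A$ be the set of limits of sequences $s_kL_A(B_k)$ with $s_k\ge0$, $B_k\in\M$, and $B_k\to A$. Given $\kappa\ge0$, the family is \emph{$\kappa$-curved} if
\[
\inf_{T\in T_A}\|L_A(B)-T\|\le\tfrac\kappa2\,d(A,B)^2\qquad\text{for all }A,B\in\M.
\]
\end{definition}

Convex families are $0$-curved. More generally, let $\varphi$ be a smooth map into $\Sp$ defined near a compact convex set $K\subset\mathbb R^p$. Suppose that $\varphi$ is injective on $K$ and has injective differential there. By compactness, $d(\varphi(s),\varphi(t))\ge c\|s-t\|$ on $K$ for some $c>0$. By Taylor's theorem, $L_{\varphi(s)}(\varphi(t))$ differs from its linearization at $t=s$ by at most $c'\|t-s\|^2$, and this linearization lies in $T_{\varphi(s)}$. Hence $\varphi(K)$ is $\kappa$-curved with $\kappa=2c'/c^2$. This covers every such regular patch of the balanced, unbalanced, and mixed families of \cite{msm}.

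\begin{theorem}[\textbf{Comparison in a curved family}]\label{thm:curved}
Let $\M$ be $\kappa$-curved, put $\bar\epsilon=e^\epsilon-1$, and suppose that $\kappa\bar\epsilon<1$. Then any solutions of Problems~\ref{prob:rev}--\ref{prob:nat} satisfy
\[
\max\bigl\{d(A^*,\hat A),\,d(A^*,\check A)\bigr\}\le\frac{\bar\epsilon^{\,2}}{2\sqrt2\,(1-\kappa\bar\epsilon)}.
\]
\end{theorem}
\begin{proof}
Inversion preserves $\kappa$, so it suffices to treat $\hat A$, and we may assume $\epsilon>0$. Put
\[
X=L_{A^*}(C),\qquad Y=L_{A^*}(\hat A),\qquad U=L_{\hat A}(C),\qquad V=L_{\hat A}(A^*),
\]
and let $R=\|U\|\ge\epsilon$ and $r=\|Y\|=\|V\|$. The function $\omega(x)/x^2=\int_0^1(1-s)e^{sx}\,ds$ is increasing. Also, $\log(1+y)\ge1-e^{-y}$ for $y\ge0$, as one sees by differentiating. Since $\hat F(\hat A)\le\hat F(A^*)$,
\[
\omega(-R)\le\tr\omega(U)\le\tr\omega(X)\le\omega(\epsilon)=\bar\epsilon-\log(1+\bar\epsilon)\le\omega(-\bar\epsilon).
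\]
It follows that $R\le\bar\epsilon$.

By \eqref{eq:vard} and minimality, $\langle X,T\rangle\le0$ for all $T\in T_{A^*}$, and so $\langle X,Y\rangle\le\frac\kappa2\epsilon r^2$. Similarly, \eqref{eq:varF} gives $\langle G,V\rangle\le\frac\kappa2\|G\|r^2$ for $G=e^U-I$. Decompose $U$ into a positive multiple of $G$ and an orthogonal remainder of norm $R\sin\theta(U)$. Using \eqref{eq:sin}, we get
\[
\langle U,V\rangle\le\frac\kappa2Rr^2+\frac{R^2r}{2\sqrt2}.
\]
Finally, add the inequalities $R^2\ge\|X-Y\|^2$ and $\epsilon^2\ge\|U-V\|^2$ supplied by \eqref{eq:emi}:
\[
r^2\le\langle X,Y\rangle+\langle U,V\rangle\le\kappa\bar\epsilon\,r^2+\frac{\bar\epsilon^{\,2}r}{2\sqrt2}.
\]
Rearranging proves the claim.
\end{proof}

For fixed $\kappa$, the bound is $\epsilon^2/(2\sqrt2)+O(\epsilon^3)$, uniformly in $n$ and $p$. Its leading constant is optimal by Theorem~\ref{thm:main}.

\section{Case study: regularization of a noisy covariance matrix}\label{sec:case}

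One use of projection is to bring a noisy matrix $C$ closer to the true covariance $A$. In the aquifer experiments of \cite[Section 6]{msm}, natural projection and maximum likelihood did this about equally well at low noise, while natural projection did better at higher noise. Theorem~\ref{thm:main} gives an exact worst-case counterpart of that observation for correctly specified families. It does not depend on any model for the noise.

\begin{theorem}[\textbf{Worst-case amplification of error}]\label{thm:noise}
Let $n\ge2$ and $b>0$. Consider all convex families $\M\subset\Sp$, all $A\in\M$, and all $C$ with $d(A,C)=b$. Then always $d(A,A^*)\le b$, while the largest possible value of $d(A,\hat A)$, and likewise of $d(A,\check A)$, is
\[
E(b)=\max_{0\le\epsilon\le b}\Bigl(\sqrt{b^2-\epsilon^2}+\Psi(\epsilon)\Bigr).
\]
We have $E(b)=b$ for $b\le\sqrt2$ and $E(b)>b$ for $b>\sqrt2$. Moreover, $E(b)/e^{b-1}\to1$ as $b\to\infty$.
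\end{theorem}
\begin{proof}
The maximum exists because $\Psi$ is continuous: it is finite and convex, and it is continuous at zero by \eqref{eq:small}. By \eqref{eq:pyth}, $\epsilon\le b$ and $d(A,A^*)\le\sqrt{b^2-\epsilon^2}$. The upper bound then follows from Theorem~\ref{thm:main} and the triangle inequality. It is attained in \eqref{eq:extremal} with maximizing values of $\epsilon$ and $\alpha$, and with $A=D(-\sqrt{b^2-\epsilon^2}\,\nu_\alpha)$. Inversion gives the example for $\check A$.

Taking $\epsilon=0$ shows that $E(b)\ge b$. If $b\le\sqrt2$, then \eqref{eq:small} gives
\[
\Psi(\epsilon)\le\frac{\epsilon^2}{\sqrt2+\sqrt{2-\epsilon^2}}\le\frac{\epsilon^2}{b+\sqrt{b^2-\epsilon^2}}=b-\sqrt{b^2-\epsilon^2},
\]
so $E(b)=b$. If $b>\sqrt2$, the quantity being maximized is $b+\bigl(\frac1{2\sqrt2}-\frac1{2b}\bigr)\epsilon^2+O(\epsilon^4)$, which exceeds $b$ for small $\epsilon>0$. The last claim follows from $\Psi(b)\le E(b)\le b+\Psi(b)$ and \eqref{eq:large}.
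\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have replaced the local equivalence of natural projection and maximum likelihood by an exact global bound. The bound is independent of the size of the matrices and of the dimension of the convex family. It is quadratic near the family and exponential far from it. As a consequence, maximum likelihood shares the guarantee of natural projection against amplifying errors precisely up to errors of size $\sqrt2$. We have also identified the geodesics on which natural projection is always the middle estimate.

Two worst cases are determined here only to leading order as $\epsilon\to0$: the distance between the two KL projections (Corollary~\ref{cor:two}), and the comparison in $\kappa$-curved families with $\kappa>0$ (Theorem~\ref{thm:curved}). Their exact values remain to be found. It would also be natural to study other spectral losses, since the merging step in Lemma~\ref{lem:two} uses only the positivity and monotonicity of $m$.

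\appendix
\section{Technical results}\label{sec:technical}

In this appendix we write $z_\beta=(\beta,1-\beta)$, so that $\|z_\beta\|=\ell(\beta)$. The Gibbs variational formula reads
\begin{equation}\label{eq:gibbs}
\Lambda_\alpha(u)=\max_{0\le\beta\le1}\bigl(\langle z_\beta,u\rangle-\kl(\beta,\alpha)\bigr).
\end{equation}
Indeed, the expression being maximized is concave in $\beta$ and stationary at $\beta=\alpha e^{u_1-\Lambda_\alpha(u)}$, where it equals $\Lambda_\alpha(u)$.

\begin{lemma}[\textbf{Implicit form of the bound}]\label{lem:root}
The equivalence \eqref{eq:root} holds. Each $\psi_\alpha$ is continuous, convex, nonnegative, and nondecreasing on $[0,\infty)$, with $\psi_\alpha(0)=0$. Furthermore, $\psi_{1/2}(\epsilon)=\sqrt2\log\cosh(\epsilon/\sqrt2)$, and the maximum defining $\Psi(\epsilon)$ is attained.
\end{lemma}
\begin{proof}
By \eqref{eq:gibbs},
\[
\ell(\alpha)\Lambda_\alpha(\epsilon\xi_\alpha-r\nu_\alpha)=\max_{0\le\beta\le1}\bigl((\beta-\alpha)\epsilon-r\langle z_\beta,z_\alpha\rangle-\ell(\alpha)\kl(\beta,\alpha)\bigr).
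\]
Since $\langle z_\beta,z_\alpha\rangle>0$, this is positive, zero, or negative according as $r$ is less than, equal to, or greater than $\psi_\alpha(\epsilon)$. This proves \eqref{eq:root}, and solving it for $\alpha=1/2$ gives the stated formula.

By \eqref{eq:Psi}, $\psi_\alpha(\epsilon)$ is jointly continuous and is a maximum of affine functions of $\epsilon$. The choice $\beta=\alpha$ shows that it is nonnegative, and $\psi_\alpha(0)=0$ because $\kl\ge0$. A convex function on $[0,\infty)$ that is minimized at zero is nondecreasing.

Fix $\epsilon>0$ and $r>0$. As $\alpha\to0$ or $\alpha\to1$, we have $\Lambda_\alpha(\epsilon\xi_\alpha-r\nu_\alpha)\to-r$, so eventually $\psi_\alpha(\epsilon)<r$. Thus $\psi_\alpha(\epsilon)$ tends to zero at both ends of $(0,1)$. Being continuous and positive at $\alpha=1/2$, it attains its maximum.
\end{proof}

The next inequality says that a disc of radius $\sqrt2$ fits inside the region $\Lambda_\alpha\le0$ and touches its boundary at the origin, in the spirit of Blaschke's rolling theorem. We give a direct proof, modeled on the usual proof of Pinsker's inequality.

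\begin{lemma}[\textbf{An inscribed disc}]\label{lem:disc}
For all $\alpha\in(0,1)$ and $\epsilon\ge0$,
\[
\epsilon^2+\bigl(\sqrt2-\psi_\alpha(\epsilon)\bigr)^2\ge2,\qquad\text{equivalently}\qquad2\sqrt2\,\psi_\alpha(\epsilon)\le\epsilon^2+\psi_\alpha(\epsilon)^2.
\]
\end{lemma}
\begin{proof}
We have $\ell''=\ell^{-3}\le2\sqrt2$ and $\partial_\beta^2\kl(\beta,\alpha)=1/(\beta(1-\beta))\ge4$. Hence the function
\[
\beta\mapsto\kl(\beta,\alpha)-\sqrt2\bigl(\ell(\beta)-\langle z_\beta,\nu_\alpha\rangle\bigr)
\]
is convex. It vanishes together with its derivative at $\beta=\alpha$, so it is nonnegative. Let $u=\epsilon\xi_\alpha-\psi_\alpha(\epsilon)\nu_\alpha$. Since $\Lambda_\alpha(u)=0$, formula \eqref{eq:gibbs} provides $\beta$ with $\langle z_\beta,u\rangle=\kl(\beta,\alpha)$. For this $\beta$ we obtain $\langle z_\beta,u+\sqrt2\nu_\alpha\rangle\ge\sqrt2\|z_\beta\|$. Therefore $\|u+\sqrt2\nu_\alpha\|^2\ge2$, as claimed.
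\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
The lower bound in \eqref{eq:small} is $\psi_{1/2}(\epsilon)$. For $\epsilon<\sqrt2$, Lemma~\ref{lem:disc} gives $|\sqrt2-\psi_\alpha(\epsilon)|\ge\sqrt{2-\epsilon^2}>0$. The difference $\sqrt2-\psi_\alpha(\epsilon)$ is continuous and positive at zero, so it stays positive. This proves the upper bound, which extends to $\epsilon=\sqrt2$ by continuity of each $\psi_\alpha$.

For \eqref{eq:large}, let $r=\psi_\alpha(\epsilon)$, $(h_1,h_2)=r\nu_\alpha$, and $(x_1,x_2)=\epsilon\xi_\alpha$. Then $h_i\ge0$, $x_1\le\epsilon$, and $x_2\le0$. By \eqref{eq:root} and $he^{-h}\le e^{-1}$,
\[
r\le h_1+h_2=h_1e^{x_1-h_1}+h_2e^{x_2-h_2}\le e^{-1}(e^\epsilon+1).
\]
The lower bound in \eqref{eq:large} is negative if $\epsilon\le1$. If $\epsilon>1$, take $\alpha=e^{1-\epsilon}$ and $\beta=1$ in \eqref{eq:Psi}, so that $\kl(\beta,\alpha)=\epsilon-1$. Since $(1-\alpha+\alpha^2)^2-\ell(\alpha)^2=\alpha^2(1-\alpha)^2\ge0$,
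\[
\Psi(\epsilon)\ge\frac{(1-\alpha)\epsilon-(1-\alpha+\alpha^2)(\epsilon-1)}{\alpha}
=e^{\epsilon-1}-1-(\epsilon-1)e^{1-\epsilon}\ge e^{\epsilon-1}-1-e^{-1}.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Failure of the ordering}]\label{lem:same}
Let $H\in\Sym$ be indefinite. Suppose that either $n\ge4$, or $n=3$ and $\tr H\ne0$. Then there are arbitrarily small $X\in\Sym$ with $\langle X,H\rangle=0$ for which the quantities \eqref{eq:S} satisfy $S_+S_-<0$.
\end{lemma}
\begin{proof}
We first find a three-dimensional subspace on which the quadratic form of $H$ is indefinite and has nonzero trace $\sigma$. Let $v_i$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_i$, where $\lambda_1>0>\lambda_2$. The span of $v_1,v_2,v_3$ works unless $\lambda_1+\lambda_2+\lambda_3=0$. In that case $n\ge4$, and $\lambda_4\ne\lambda_j$ for some $j\in\{1,2\}$. Replacing $v_j$ by $v_j\cos s+v_4\sin s$ changes the trace by $(\lambda_4-\lambda_j)\sin^2s$, and it preserves indefiniteness for small $s\neq0$.

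Changing the sign of $H$ does not affect $S_+S_-$, so assume $\sigma>0$. By indefiniteness, the subspace contains a unit vector $f_3$ with $f_3^\top Hf_3=-\eta$ and $0<\eta<\sigma$. Complete it to an orthonormal basis $f_1,f_2,f_3$ of the subspace, rotating $f_1,f_2$ so that
\[
f_1^\top Hf_1=f_2^\top Hf_2=h,\qquad h=\frac{\sigma+\eta}2.
\]
Put $\gamma=2h/\eta>2$ and
\[
X=(y+z)f_1f_1^\top+(y-z)f_2f_2^\top+\gamma y\,f_3f_3^\top.
\]
Then $\langle X,H\rangle=2hy-\eta\gamma y=0$, and
\[
S_\pm=2h(e^{\pm y}\cosh z-1)-\eta(e^{\pm\gamma y}-1)=2he^{\pm y}\bigl(\cosh z-k(\pm y)\bigr),
\]
where
\[
k(y)=\frac{(\gamma-1)e^{-y}+e^{(\gamma-1)y}}{\gamma}=1+\frac{\gamma-1}2y^2+\frac{(\gamma-1)(\gamma-2)}6y^3+O(y^4).
\]
For small $y>0$, we have $1<k(-y)<k(y)$. Choose $z>0$ with $\cosh z=\frac12\bigl(k(y)+k(-y)\bigr)$. Then $S_+<0<S_-$, and $X\to0$ as $y\to0$.
\end{proof}

\end{document}
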